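\documentclass[twocolumn]{article}

\usepackage{times}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{A Simple Proof of Linear-Time Arc Consistency\\ over Generalized Staircase Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Arc consistency is a basic tool for the Constraint Satisfaction Problem (CSP),
and structured constraints often allow it to be enforced quickly. Mitra, Dutta
and Bhattacharya showed that $O(cd)$ time and space suffice for $c$
\emph{generalized staircase (GS)} constraints over domains of size at most $d$,
when each constraint is stored by the endpoints of its rows and columns. They
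also showed that arc consistency solves the problem if all constraints are
\emph{down staircase (DS)}. We give a simpler proof of this result. It rests on
one identity: the values that lose their last support when a value is deleted
are those supported by it and by neither of its two surviving neighbors. Hence
no record of current supports has to be maintained, and down and up staircases
are handled by the same algorithm. With the same input format, the $O(cd)$ bound
holds for all binary constraints that are both row convex and column convex.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Constraint Satisfaction Problem (CSP) asks for values of a set of variables
that meet given constraints. A standard first step is to enforce arc
consistency, that is, to keep deleting values that lack a compatible value at an
adjacent variable. For $c$ binary constraints over domains of size at most $d$,
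this takes $O(cd^2)$ time in general \cite{AC4}.

Mitra, Dutta and Bhattacharya \cite{MDB} introduced the class of
\emph{generalized staircase (GS)} constraints. Each row in the matrix of such a
constraint is an interval. From top to bottom, the intervals move right in a
\emph{down staircase (DS)} and left in an \emph{up staircase (US)}. Typical
examples are $\alpha\le X-Y\le\beta$ and $\alpha\le X+Y\le\beta$, respectively.
The main result of \cite{MDB} is that arc consistency over GS constraints,
stored as intervals, can be enforced in optimal $O(cd)$ time and space, and that
it determines a solution, if one exists, when all constraints are DS. In this
paper, we give a short and self-contained proof of that result.

\subsection{Motivation}

The difficulty lies in finding, after a deletion, the values that have just lost
their last support. Scanning the row of the deleted value is too slow. The
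algorithm ACiDS of \cite{MDB} therefore groups values by their smallest
surviving support, and splits and merges the groups as deletions occur.

This bookkeeping can be dropped. Consider a constraint whose rows $1,2,3,4$ are
the intervals
\[
[1,2],\quad [2,4],\quad [3,5],\quad [5,6].
\]
Delete row $2$. Its neighbors, rows $1$ and $3$, cover $[2,4]$, so nothing is
lost. Now delete row $3$. Its surviving neighbors are rows $1$ and $4$, and the
columns left without support are
\[
[3,5]\setminus\bigl([1,2]\cup[5,6]\bigr)=\{3,4\}.
\]
It is never necessary to look beyond the two neighbors, since a column that
reaches a more distant row passes through a neighbor on the way.

\subsection{Contributions}

All bounds below assume that constraints are given by the endpoints of their
rows and columns, as in \cite{MDB}.
\begin{enumerate}
\item We prove the main result of \cite{MDB} in full (Theorems~\ref{thm:suff}
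and~\ref{thm:ac}). The simplification is in the $O(cd)$ bound, which we derive
from the observation above. Mixtures of DS and US constraints are allowed, and
so are empty rows and columns.
\item The same proof gives the $O(cd)$ bound for all constraints that are both
row convex and column convex. These include the connected row convex (CRC)
constraints of \cite{DBV}, for which faster arc consistency was left as future
work in \cite{MDB}.
\item For completeness, we also give a short proof of the bound in \cite{MDB}
for solving DS constraints without arc consistency (Theorem~\ref{thm:solver}).
The method of this part is known.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:work} compares
our proof with earlier work. Section~\ref{sec:prop} proves three short lemmas,
from which Section~\ref{sec:ac} derives the main result.
Section~\ref{sec:solver} treats the direct solver, and Section~\ref{sec:concl}
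concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{CSP over GS Constraints}

A binary CSP has variables $X_1,\dots,X_n$ with non-empty ordered domains
$D_1,\dots,D_n$ of size at most $d$. We name the values by their positions, so
$D_i=\{1,\dots,|D_i|\}$. There are $c$ constraints
$C_{ij}\subseteq D_i\times D_j$ with $i\ne j$, at most one for each pair of
variables. The transpose of $C_{ij}$ is $C_{ji}$, and the constraint gives two
\emph{arcs}, $(i,j)$ and $(j,i)$. Let $\delta_i$ be the number of arcs leaving
$i$, so that $\sum_i\delta_i=2c$. We ignore unconstrained variables and assume
$\delta_i\ge1$. A \emph{solution} is a tuple $x\in\prod_iD_i$ with
$(x_i,x_j)\in C_{ij}$ for every arc.

If $(a,b)\in C_{ij}$, then $a$ and $b$ \emph{support} each other. For
$a\in D_i$ and $S\subseteq D_i$, put
\begin{align*}
I_{ij}(a)&=\{b\in D_j:(a,b)\in C_{ij}\},\\
I_{ij}(S)&=\textstyle\bigcup_{a\in S}I_{ij}(a),\\
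R_{ij}&=\{a\in D_i:I_{ij}(a)\ne\emptyset\}.
\end{align*}
We call $I_{ij}(a)$ the \emph{image} of $a$. In the matrix of $C_{ij}$, the
non-empty rows are $R_{ij}$ and the non-empty columns are $R_{ji}=I_{ij}(D_i)$.
For $a\in R_{ij}$, let $\ell_{ij}(a)$ and $r_{ij}(a)$ be the least and greatest
elements of $I_{ij}(a)$. All of these refer to the input and never change. We
omit the subscripts of $I$, $\ell$ and $r$ when the arc is clear.

\begin{defn}
$C_{ij}$ is \emph{row convex} if
\[
I(a)=R_{ji}\cap[\ell(a),r(a)]\quad\text{for all }a\in R_{ij}.
\]
It is \emph{column convex} if $C_{ji}$ is row convex, and \emph{biconvex} if it
is both row convex and column convex.
\end{defn}

Thus convexity is required only after the empty rows and columns are removed.
This includes the case in which the ones are consecutive in the full matrix.

\begin{defn}[\cite{MDB}]
A row convex constraint $C_{ij}$ is \emph{DS} if $\ell$ and $r$ are both
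non-decreasing on $R_{ij}$, and \emph{US} if both are non-increasing on
$R_{ij}$. It is \emph{GS} if it is DS or US. A \emph{DSCSP} is a binary CSP with
only DS constraints.
\end{defn}

As in \cite{MDB}, the input is in \emph{interval form}. Each variable has a list
of its arcs. Each arc $(i,j)$ has a table whose entry for $a\in D_i$ is either
the pair $\ell_{ij}(a),r_{ij}(a)$ or a mark saying that the image is empty.
Operations on indices and pointers have unit cost.

\subsection{Arc Consistency}

A family $A=(A_1,\dots,A_n)$ of possibly empty sets $A_i\subseteq D_i$ is
\emph{arc consistent} if
\[
A_j\subseteq I_{ij}(A_i)\quad\text{for every arc }(i,j).
\]
The componentwise union of arc consistent families is arc consistent. Hence
there is a largest one, which we call the \emph{closure}. To enforce arc
consistency is to compute the closure. A solution is an arc consistent family of
singletons, so the closure retains every solution.

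\section{Related Work}
\label{sec:work}

Propagating deleted values one at a time goes back to AC4 \cite{AC4}. The
generic algorithm AC5 of Van Hentenryck, Deville and Teng \cite{AC5} runs in
$O(cd)$ time if each arc can be initialized in $O(d)$ time and each deletion can
be processed in time proportional to the number of values it leaves unsupported.
They achieved this for functional, anti-functional and monotone constraints. Our
outer loop and our way of counting its cost follow this scheme.

The closest work is ACiDS \cite[Section~5]{MDB}, which is the only earlier proof
of the $O(cd)$ bound for GS constraints that we know. It specializes AC5 by
keeping the surviving values in linked lists and storing, for each arc and
value, the set $MIN$ of values whose smallest surviving support it is. The proof
shows that these sets can be stored as disjoint intervals, builds them by a
simultaneous scan, verifies their splitting and merging by induction (Lemma~7
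there), and then verifies the pruning step (Lemma~8). It relies on the closure
of DS and US under transposition, and US constraints receive their own pair of
subroutines.

We keep the linked lists of ACiDS and its comparison with the next surviving
value. Our change is to compare with the previous surviving value as well. This
removes the $MIN$ sets, the arguments about them and the separate US
subroutines. The underlying combinatorial fact is a familiar feature of the
consecutive ones property \cite{FG}. For instance, a vertex lies in just one bag
of a path decomposition exactly when it lies in that bag and in neither adjacent
bag. We have not seen it used to enforce arc consistency.

Other work finds a solution without computing the closure. Hochbaum and Naor
\cite{HN} solve monotone integer programs with two variables per inequality by
moving bounds. Bar-Yehuda and Rawitz \cite{BR} decide feasibility of bounded
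two-variable integer programs in $O(cd)$ time, and extend this to axis-convex
constraints. Petke and Jeavons \cite{PJ} encode max-closed and CRC constraints
into tractable classes of SAT. Moving bounds does not delete interior values
such as $3$ and $4$ in our example. Bessiere, Petit and Zanuttini \cite{BPZ}
characterize the binary constraints on which bound consistency and arc
consistency agree.

Finally, the sufficiency of arc consistency for max-closed constraints is due to
Jeavons and Cooper \cite{JC}. Our proof of Theorem~\ref{thm:suff} is their
argument, which is also the one in \cite{MDB}. We only replace the
characterization of DS constraints used there by one chain of inequalities. None
of the proofs below depends on a cited result.

\section{Properties of GS Constraints}
\label{sec:prop}

\subsection{Order Properties}

\begin{lem}
\label{lem:cross}
Let $C_{ij}$ be a DS constraint or the transpose of one. If $a\le a'$,
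$b\le b'$ and $(a,b'),(a',b)\in C_{ij}$, then $(a,b),(a',b')\in C_{ij}$.
\end{lem}

\begin{proof}
The claim is unchanged by transposition, so let $C_{ij}$ be DS. Then
\[
\ell(a)\le\ell(a')\le b\le b'\le r(a)\le r(a').
\]
Since $b,b'\in R_{ji}$, both lie in $I(a)$ and in $I(a')$.
\end{proof}

\begin{lem}
\label{lem:biconvex}
Every GS constraint is biconvex.
\end{lem}

\begin{proof}
Column convexity of $C_{ij}$ says that
\begin{equation}
\label{eq:between}
I(u)\cap I(w)\subseteq I(v)\quad\text{for }u\le v\le w\text{ in }R_{ij}.
\end{equation}
Let $b\in I(u)\cap I(w)$. Since $\ell$ and $r$ are monotone, in either
direction,
\begin{align*}
\ell(v)&\le\max\{\ell(u),\ell(w)\}\le b,\\
r(v)&\ge\min\{r(u),r(w)\}\ge b.
\end{align*}
As $b\in R_{ji}$, row convexity gives $b\in I(v)$.
\end{proof}

\subsection{The Neighbor Identity}

\begin{lem}
\label{lem:neighbor}
Let $C_{ij}$ be column convex, $S\subseteq D_i$ and $a\in S\cap R_{ij}$. Let $p$
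and $q$ be the predecessor and successor of $a$ in $S\cap R_{ij}$, a missing
neighbor having empty image. Then
\[
I(S)\setminus I(S\setminus\{a\})=I(a)\setminus\bigl(I(p)\cup I(q)\bigr).
\]
\end{lem}

\begin{proof}
The left side consists of the $b\in I(a)$ with no other support in $S$, so it is
contained in the right side. Conversely, if $b\in I(a)$ has another support
$u\in S$, then $u\le p<a$ or $a<q\le u$. By \eqref{eq:between}, $b\in I(p)$ or
$b\in I(q)$.
\end{proof}

\section{Arc Consistency for GS Constraints}
\label{sec:ac}

We first read off a solution of a DSCSP from its closure, and then compute the
closure.

\subsection{Sufficiency for DSCSP}

\begin{thm}
\label{thm:suff}
A DSCSP has a solution if and only if no set $A_i$ of its closure is empty. In
that case, both $(\min A_i)_i$ and $(\max A_i)_i$ are solutions.
\end{thm}

\begin{proof}
The closure retains every solution, so an empty $A_i$ rules out solutions.
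Otherwise, consider a constraint $C_{ij}$. The values $a=\min A_i$ and
$b=\min A_j$ have supports $b'\in A_j$ and $a'\in A_i$, and
Lemma~\ref{lem:cross} gives $(a,b)\in C_{ij}$. Likewise, $a'=\max A_i$ and
$b'=\max A_j$ have supports $b\in A_j$ and $a\in A_i$, and the lemma gives
$(a',b')\in C_{ij}$.
\end{proof}

\subsection{The Prune Algorithm}

\subsubsection{Algorithm Overview}

Algorithm~\ref{alg:prune} keeps the surviving values $A_i$ in bit arrays. For
each arc, a sorted doubly linked list $L_{ij}$ holds $A_i\cap R_{ij}$. Its links
are stored in arrays indexed by $D_i$, so a value can be located and unlinked in
constant time. A stack $Q$ holds the values found to be unsupported. Different
arcs may push the same value.

\begin{algorithm}[t]
\caption{Prune}
\label{alg:prune}
\begin{algorithmic}[1]
\footnotesize
\State $A_i\gets D_i$ for all $i$; $Q\gets$ empty stack
\ForAll{arcs $(i,j)$}
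  \State $L_{ij}\gets$ sorted list of $R_{ij}$
  \State push $(j,b)$ for each $b\in D_j\setminus R_{ji}$ \label{ln:init}
\EndFor
\While{$Q$ is not empty}
  \State pop $(i,a)$
  \If{$a\in A_i$} \label{ln:test}
    \State delete $a$ from $A_i$
    \ForAll{arcs $(i,j)$ with $a\in R_{ij}$}
      \State $p,q\gets$ neighbors of $a$ in $L_{ij}$
      \State unlink $a$ from $L_{ij}$
      \State $\triangle\gets I_{ij}(a)\setminus(I_{ij}(p)\cup I_{ij}(q))$ \label{ln:diff}
      \State push $(j,b)$ for each $b\in\triangle$
    \EndFor
  \EndIf
\EndWhile
\State \Return $(A_1,\dots,A_n)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Correctness and Complexity}

\begin{thm}
\label{thm:ac}
For a binary CSP with biconvex constraints in interval form,
Algorithm~\ref{alg:prune} computes the closure in $O(cd)$ time and space. In
particular, this holds for any mixture of DS and US constraints in interval
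form.
\end{thm}

\begin{proof}
The following holds whenever the while condition is tested.
\begin{quote}
$(*)$ Each arc $(i,j)$ has so far pushed exactly the values in
$D_j\setminus I_{ij}(A_i)$, once each.
\end{quote}
Indeed, line~\ref{ln:init} establishes $(*)$. Deleting $a$ from $A_i$ leaves
$I_{ij}(A_i)$ unchanged if $a\notin R_{ij}$. Otherwise, by
Lemma~\ref{lem:neighbor}, it removes from $I_{ij}(A_i)$ exactly the set
$\triangle$ that is pushed. So there are at most $2cd$ pushes, and the algorithm
stops.

\emph{Correctness.} At the end, every pushed value has been deleted. By $(*)$,
$A_j\subseteq I_{ij}(A_i)$ for every arc, so $A$ is arc consistent. Let $B$ be
any arc consistent family. If $B\subseteq A$ before an iteration, then
$B_j\subseteq I_{ij}(B_i)\subseteq I_{ij}(A_i)$ for every arc. By $(*)$, no
value of $B$ has been pushed, so the iteration deletes none. Thus
$B\subseteq A$ throughout, and the output is the closure.

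\emph{Complexity.} At the start, number the elements of each $R_{ji}$
consecutively, and store this fixed numbering and its inverse. Together with the
rest of the initialization, this takes $O(cd)$ time. By row convexity, each
image is now a range of consecutive numbers with known endpoints. A range minus
two ranges is a disjoint union of at most three ranges, found by comparing
endpoints. Hence the set in line~\ref{ln:diff} is listed in $O(1+|\triangle|)$
time. Each value $(i,a)$ passes the test in line~\ref{ln:test} at most once, and
then visits $\delta_i$ arcs. This gives at most $\sum_i\delta_id=2cd$ visits,
besides the at most $2cd$ pushes and pops. The arrays, lists and stack occupy
$O(cd)$ space.

The last assertion follows from Lemma~\ref{lem:biconvex}.
\end{proof}

\subsubsection{Optimality}

The space bound is the size of the input, and the time bound cannot be improved.
To see this, take any constraint graph with $c$ edges, give every variable the
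domain $\{1,\dots,d\}$, and let every constraint be equality. The closure keeps
all values. Removing one pair $(a,a)$ from one constraint gives another DSCSP
with a different closure. Each of these $cd$ modifications alters two table
entries, and no entry is altered by two of them. A correct deterministic
algorithm must therefore read at least $cd$ entries of the original instance.

\subsection{US and CRC Constraints}

Theorem~\ref{thm:ac} covers US constraints, but Theorem~\ref{thm:suff} does not
extend to them. The constraint $X\ne Y$ over $\{1,2\}$ is US, and the usual
triangle of three such constraints is arc consistent and has no solution.

For a CRC constraint in the sense of \cite{DBV}, the matrix and its transpose
are both row convex and connected once empty rows and columns are removed. Such
a constraint is biconvex. Hence Theorem~\ref{thm:ac} also enforces arc
consistency over CRC constraints in interval form in $O(cd)$ time and space.

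\section{A Direct Solver for DSCSP}
\label{sec:solver}

If only one solution is wanted, it is enough to raise lower bounds, as in
\cite{HN,BR} and in the DSCSP Solver of \cite{MDB}. Algorithm~\ref{alg:raise} is
a version of this method. The set $W$ is stored as a stack with membership bits.
The tests in lines~\ref{ln:viol} and~\ref{ln:choose} take constant time, using
the endpoints and the marks for empty images. The next theorem recovers
\cite[Theorem~3]{MDB}.

\begin{algorithm}[t]
\caption{Raise}
\label{alg:raise}
\begin{algorithmic}[1]
\footnotesize
\State $x_i\gets1$ for all $i$; $W\gets\{1,\dots,n\}$
\While{$W\ne\emptyset$}
  \State remove some $i$ from $W$
  \ForAll{arcs $(i,j)$}
    \If{$(x_i,x_j)\notin C_{ij}$} \label{ln:viol}
      \If{$x_i\in R_{ij}$ and $r_{ij}(x_i)>x_j$} \label{ln:choose}
        \State $k\gets j$
      \Else
        \State $k\gets i$
      \EndIf
      \If{$x_k=|D_k|$}
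        \State \Return ``no solution''
      \EndIf
      \State $x_k\gets x_k+1$; $W\gets W\cup\{k\}$
    \EndIf
  \EndFor
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:solver}
Consider a DSCSP in interval form. If it has a solution, let $s_j$ be the least
position that $X_j$ takes in any solution. Then Algorithm~\ref{alg:raise}
returns $(s_1,\dots,s_n)$, which is a solution, in $O(\sum_j\delta_js_j)$ time.
Otherwise, it reports that there is none in $O(cd)$ time. It uses $O(n)$ space
beyond the input.
\end{thm}

\begin{proof}
We claim that $x\le y$ componentwise throughout, for every solution $y$. It
suffices to show that $y_k\ne x_k$ whenever $k$ is chosen and $x\le y$. If
$k=i$, then $x_i$ has no support that is at least $x_j$, whereas $y_i$ has the
support $y_j\ge x_j$. If $k=j$ and $y_j=x_j$, then Lemma~\ref{lem:cross},
applied to $(x_i,r_{ij}(x_i))$ and $(y_i,x_j)$, gives $(x_i,x_j)\in C_{ij}$, a
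contradiction. So $y_k>x_k$ in both cases. This proves the claim, and shows that
the answer ``no solution'' is always correct.

Between iterations of the while loop, every violated constraint has a variable
in $W$. This is true initially. Consider a constraint violated after the
iteration for $i$. If one of its variables was raised in that iteration, that
variable is in $W$. If not, the constraint was violated throughout the
iteration. It then does not involve $i$, since its inspection would have raised
one of its variables. So the variable it had in $W$ is still there. Therefore a
returned tuple is a solution, and by the claim it equals $(s_1,\dots,s_n)$.

Finally, $j$ enters $W$ once at the start and at most once per increase of
$x_j$. This is at most $s_j$ times if there is a solution, and at most $d$ times
in any case. Each removal of $j$ costs $O(\delta_j)$ time. Only $x$, $W$ and a
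few indices are stored.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The linear bound for arc consistency over GS constraints in interval form has
two ingredients. Column convexity makes the effect of a deletion depend on just
three rows, and row convexity allows that effect to be listed in time
proportional to its size. The staircase shape is needed for this bound only to
ensure column convexity, which is why the proof covers all biconvex constraints.
The direction of the staircase matters only when a solution is to be extracted.

\begin{thebibliography}{10}
\small

\bibitem{BR}
R.~Bar-Yehuda and D.~Rawitz.
Efficient algorithms for integer programs with two variables per constraint.
\emph{Algorithmica}, 29:595--609, 2001.

\bibitem{BPZ}
C.~Bessiere, T.~Petit, and B.~Zanuttini.
Making bound consistency as effective as arc consistency.
In \emph{IJCAI}, pages 425--430, 2009.

\bibitem{DBV}
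Y.~Deville, O.~Barette, and P.~Van~Hentenryck.
Constraint satisfaction over connected row-convex constraints.
\emph{Artificial Intelligence}, 109:243--271, 1999.

\bibitem{FG}
D.~R. Fulkerson and O.~A. Gross.
Incidence matrices and interval graphs.
\emph{Pacific Journal of Mathematics}, 15:835--855, 1965.

\bibitem{HN}
D.~S. Hochbaum and J.~Naor.
Simple and fast algorithms for linear and integer programs with two variables
per inequality.
\emph{SIAM Journal on Computing}, 23:1179--1192, 1994.

\bibitem{JC}
P.~G. Jeavons and M.~C. Cooper.
Tractable constraints on ordered domains.
\emph{Artificial Intelligence}, 79:327--339, 1995.

\bibitem{MDB}
S.~Mitra, P.~Dutta, and A.~Bhattacharya.
Constraint satisfaction over generalized staircase constraints.
arXiv:1304.5051, 2013.

\bibitem{AC4}
R.~Mohr and T.~C. Henderson.
Arc and path consistency revisited.
\emph{Artificial Intelligence}, 28:225--233, 1986.

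\bibitem{PJ}
J.~Petke and P.~Jeavons.
The order encoding: from tractable CSP to tractable SAT.
Technical Report RR-11-04, University of Oxford, 2011.

\bibitem{AC5}
P.~Van~Hentenryck, Y.~Deville, and C.-M. Teng.
A generic arc-consistency algorithm and its specializations.
\emph{Artificial Intelligence}, 57:291--321, 1992.

\end{thebibliography}

\end{document}
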